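# Near-Minimax Learning of the Player-Optimal Stable Outcome in Centralized Matching Markets with Wages

Claude

*Autonomous unpublished manuscript*

## Abstract

For matching markets without money, with $N$ players and $K\ge N$ arms, Kong, Wang and Li removed $K$ from the main term of the player-optimal stable regret. Labor and advertising markets also have prices, and the player-optimal stable outcome is then the VCG outcome. We determine the cost of learning this outcome in $T$ rounds, up to logarithmic factors, for all $2\le N\le K\le T$ and with no gap assumption. The learner is a central platform that observes the noisy rewards, balances its budget, charges bounded payments and pays nonnegative wages.

The minimax error for estimating all stable payoffs is $\tilde\Theta(\sqrt{(N^2+K)/T})$, whereas an entrywise analysis gives the product $N^2K$ in place of the sum. The minimax expected regret of each participant is $\tilde\Theta(\sqrt{(N^2+K)T})$ when the platform may pool payments. The expected largest regret over all participants is
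$$\tilde\Theta\big(N^{1/3}T^{2/3}+N\sqrt T+\min\{\sqrt{NKT},\,K^{1/3}T^{2/3}\}\big),$$
and is attained with wages paid between partners only. Errors are capped at order $1$ and regrets at order $T$. The main tool is a perturbation inequality for dual solutions of the assignment problem.

## 1 Introduction

Online labor platforms match employers to workers, and advertising platforms match advertisers to slots. An outcome is stable if no two participants would gain by leaving their partners for each other. An employer often learns the value of a worker only by hiring that worker, so a stable outcome has to be learned from repeated matches. Liu et al. [17] formulated this as a bandit problem with $N$ players and $K$ arms. Its most demanding benchmark is the stable outcome that the players like best.

Arms often far outnumber players. Kong, Wang and Li [13] therefore asked whether the cost of competition among the players can be separated from the cost of searching the arms. For markets without money and with preference gap $\Delta$, they obtained regret $O(N^2\log T/\Delta^2+K\log T/\Delta)$, in place of the earlier $O(K\log T/\Delta^2)$ [12, 22]. Their analysis uses the fact that only $N$ arms ever receive a proposal in the Gale–Shapley algorithm.

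We ask the same question when arms are paid, as they are in both applications. The market is then the assignment game of Shapley and Shubik [20]. Its player-optimal wages are the minimum competitive prices, and they equal the Vickrey–Clarke–Groves (VCG) payments [15].

Wages create a new difficulty. A Gale–Shapley step depends on one player's ranking, but a wage is a sum of value differences along a chain of up to $N$ competing players. Errors accumulate along the chain, the chain is unknown, and it runs through pairs that an efficient matching does not use. Uniform exploration estimates each value to accuracy about $\sqrt{K/T}$, and adding the errors gives $\sqrt{N^2K/T}$ for a wage.

We show that the two costs can still be separated, and we determine how far.

- We analyze a centralized UCB algorithm that occasionally leaves one player out. It estimates every stable payoff to accuracy $\tilde O(\sqrt{(N^2+K)/T})$.
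- With other parameters, and with wages paid only between partners, the same algorithm bounds every participant's regret by $\tilde O(\Psi)$ with high probability, where
$$\Psi=N^{1/3}T^{2/3}+N\sqrt T+\min\{\sqrt{NKT},\,K^{1/3}T^{2/3}\}.$$
For $T\ge NK^3$ this is $\tilde O(N^{1/3}T^{2/3})$, which does not involve $K$.
- If the platform may pool payments, every participant has expected regret $\tilde O(\sqrt{(N^2+K)T})$. For $K\ge N^2$ this is the rate of a player who faces no competition.
- We prove that all three rates are optimal up to logarithmic factors, whenever they are below the trivial bounds.

| | Bound | Objective |
|---|---|---|
| Kong et al. [13] | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ | each player's regret, no money |
| Jagadeesan et al. [9] | $\tilde O((N+K)^{3/2}\sqrt T)$ | instability, no player-optimality |
| Kandasamy et al. [10] | $\tilde O(N^2K^{1/3}T^{2/3})$ | aggregate VCG regret |
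| This paper | $\tilde O(N^{5/3}T^{2/3}+N^2\sqrt{KT})$ | aggregate VCG regret |
| This paper | $\tilde\Theta(\min\{T,\Psi\})$ | pathwise regret |
| This paper | $\tilde\Theta(\min\{T,\sqrt{(N^2+K)T}\})$ | expected regret, pooled payments |

Table 1: The closest results, specialized to $N$ players and $K$ arms. The first row concerns a different model, and we do not change the bounds for that model. Our objectives are defined in Section 3.

## 2 Related Work

For markets without money, Sankararaman et al. [19] proved lower bounds under serial dictatorship, and Xu et al. [21] recently studied the exact regret frontier in that case. Basu [4] treats uncertainty on both sides. These results depend on preference gaps.

For markets with transfers, Jagadeesan et al. [9] play a stable outcome of the upper confidence bounds and control cumulative instability. Small instability does not determine how the surplus is divided, so it gives no player-optimal guarantee. Our first algorithm adds two kinds of exploration to theirs. Cen and Shah [8] study fixed transfer rules, Basu and Sankararaman [5] study double auctions, and Areyan Viqueira et al. [1] learn approximate competitive equilibria from noisy queries.

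The closest work is that of Kandasamy et al. [10], who learn VCG mechanisms over general outcome sets. Their *VCG regret* is the expected maximum of three quantities: $N$ times the welfare loss, the players' total regret, and the seller's regret (here, the arms' total regret). They prove the upper bound in Table 1 and an $\Omega(T^{2/3})$ lower bound, so the exponent $2/3$ is theirs. They also prove approximate truthfulness, which we do not study. Our contribution is the dependence on $N$ and $K$ in matching markets, for each participant separately.

We borrow several techniques. The reference point in Lemma B.1 is the dual of the square-root regularizer used in bandits [2]. The count by rank difference in Lemma B.2 resembles one used for maximum flow [6], and Lemma B.3 is a simple form of the cutting and trimming in [11]. Section 5 uses randomized truncation [18]. The lower bounds use moment matching [16, 7], the averaging argument of [3], and two-point arguments like that of [10].

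## 3 Setting

There are players $p_1,\dots,p_N$, arms $a_1,\dots,a_K$, and a known horizon $T$, with $2\le N\le K\le T$. We use $i$ for players, $j$ for arms, $k$ for either, and $e=(i,j)$ for pairs. Put $L=\log(2T)$. The notations $O,\Omega$ hide absolute constants, and $\tilde O,\tilde\Theta$ also hide powers of $L$.

Pair $(i,j)$ has an unknown value $\mu_{i,j}\in[0,1]$, and ties are allowed. A known utility of the arm for the player can be absorbed into the value and the wage, so we normalize it to zero.

In round $t$ the platform chooses a possibly partial matching $A(t)$. For each matched player it observes an independent $1$-subgaussian reward with mean $\mu_{i,A_i(t)}$. It charges each player a payment in $[-5,5]$ and gives each arm a nonnegative wage, with total wages equal to total payments. The payoff $y_k(t)$ of an arm is its wage. That of a player is the value of its match (zero if unmatched) minus its payment.

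A policy is *bilateral* if each matched player pays its own arm a wage in $[0,1]$ and no other money moves. Otherwise it *pools* payments.

For $\nu\in[0,1]^{N\times K}$, let $W(\nu)$ be the maximum weight of a matching, and let $W_{-i}(\nu)$ be the same without $p_i$. The *stable payoffs* are the vectors $(u,w)\ge0$ with
$$u_i+w_j\ge\nu_{i,j}\ \text{ for all }i,j,\qquad \sum_iu_i+\sum_jw_j=W(\nu).$$
We use the following classical facts.

**(S1)** The stable payoffs are the optimal dual solutions of the assignment problem. For any of them, each pair of a maximum-weight matching is *tight*, meaning $u_i+w_j=\nu_{i,j}$, and each unmatched participant has payoff zero [20].

**(S2)** One stable payoff vector $y^*(\nu)=(u^*(\nu),w^*(\nu))$ maximizes every $u_i$ and minimizes every $w_j$ [20]. It satisfies $u_i^*(\nu)=W(\nu)-W_{-i}(\nu)$ [15].

The entries of $y^*(\nu)$ thus lie in $[0,1]$, and at most $N$ wages are positive. By (S2), deleting coordinate $i$ from $y^*(\nu)$ gives stable payoffs for the market without $p_i$. Then (S1) gives:

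**(S3)** A maximum-weight matching without $p_i$ is tight for $y^*(\nu)$ and covers every other participant whose entry in $y^*(\nu)$ is positive.

**Definition 3.1.** Write $y^*=y^*(\mu)$ and $R_k=Ty_k^*-\sum_{t\le T}y_k(t)$. The *expected regret* is $\max_k\mathbb E[R_k]$. The *pathwise regret* is $\mathbb E[\max_kR_k]$. The *estimation error* of a vector $\hat y$ output after $T$ rounds is $\mathbb E\|\hat y-y^*\|_\infty$.

Each player is compared with its best stable payoff, as in [13], and each arm with its worst. Without the condition on arms, the platform could help the players by paying no wages. By budget balance, $G=\sum_kR_k$ is the total welfare loss, so $G\ge0$.

## 4 Leave-One-Out UCB Algorithm

Algorithm 1 keeps a nonincreasing matrix $U(t)$ of upper confidence bounds and posts the player-optimal wages of $U(t)$. Here $T_{i,j}(t)$ and $\hat\mu_{i,j}(t)$ are the sample count and the empirical mean after round $t$.

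When $p_i$ is left out, its arm passes to the competitor who sets that arm's wage, the competitor's arm passes to the next one, and so on. One round therefore samples a whole chain. By (S3), no posted wage has to change and no arm loses its wage.

**Algorithm 1** (leave-one-out UCB)

*Input:* $\gamma\in[0,1/(4N)]$ and $\beta\in[0,1/4]$. Set $U_{i,j}(1)=1$ for all pairs. For $t=1,\dots,T$:

1. Compute $z(t)=(u(t),w(t))=y^*(U(t))$. Let $m^t$ be a maximum-weight matching for $U(t)$, and let $m^{t,i}$ be one without $p_i$.
2. For each $i$, play $m^{t,i}$ with probability $\gamma$. With probability $\beta$, play a uniformly random matching of all players. Otherwise play $m^t$.
3. In a random matching, pay nothing. Otherwise each matched arm $j$ receives $w_j(t)$ from its player.
4. For each matched pair set
$$U_{i,j}(t+1)=\max\Big\{0,\min\big\{U_{i,j}(t),\ \hat\mu_{i,j}(t)+\sqrt{10L/T_{i,j}(t)}\big\}\Big\}.$$
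Keep the other entries unchanged.

The algorithm is bilateral and takes polynomial time per round.

### 4.1 Theoretical Results

Put $K_\beta=K\min\{N,1/\beta\}$, with $K_0=KN$, and $D=N/\gamma+K_\beta$.

**Theorem 4.1.** *Let $\gamma>0$. With probability at least $1-T^{-2}$, Algorithm 1 satisfies, for every participant $k$ and every $\tau\le T$,*
$$\sum_{t\le\tau}|z_k(t)-y^*_k|\le O\big(L^{7/2}\sqrt{D\tau}\big),\qquad R_k\le O\big((\gamma+\beta)T+L^{7/2}\sqrt{DT}\big).$$

**Corollary 4.2.**

*(a) For $\gamma=1/(4N)$ and $\beta=1/4$, the average of $z(1),\dots,z(T)$ has estimation error $O(L^{7/2}\sqrt{(N^2+K)/T})$.*

*(b) Let $\gamma=\min\{1/(4N),(N/T)^{1/3}\}$. Let $\beta=\frac14(K/T)^{1/3}$ if $T\le N^3K$, and $\beta=0$ otherwise. Then the pathwise regret is $O(L^{7/2}\Psi)$.*

*(c) For $\gamma=\min\{1/(4N),(NT)^{-1/3}\}$ and $\beta=0$, the VCG regret of [10] is $\tilde O(N^{5/3}T^{2/3}+N^2\sqrt{KT})$.*

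The proofs are in Appendix A.

**Key idea of the proof.** Define the slack of a pair in round $t$ as $u_i(t)+w_j(t)-\mu_{i,j}$. Optimism makes all slacks nonnegative. It also bounds each pair's squared slack, summed over the rounds in which the pair is matched, by $\tilde O(1)$. Even when $K=N$, adding these errors along a chain gives only $N^{3/2}/\sqrt T$.

Lemma B.1 improves this to $\tilde O(N/\sqrt T)$. Where few pairs are nearly tight, each is sampled often and has a small error. Where many are nearly tight, they form large, well-connected groups, and a chain can accumulate only a few errors inside each group. Arms with zero stable wage can only end a chain, so the error that depends on $K$ is paid once. A halving argument then turns a bound for the average player into a bound for every player.

**When the number of arms matters.** As $T$ grows, $\min\{T,\Psi\}$ passes through five regimes. The first two are empty when $K>N^2$.

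| $T$ up to | $N^2$ | $N^6/K^2$ | $N^3K$ | $NK^3$ | $\infty$ |
|---|---|---|---|---|---|
| Order | $T$ | $N\sqrt T$ | $K^{1/3}T^{2/3}$ | $\sqrt{NKT}$ | $N^{1/3}T^{2/3}$ |

## 5 Randomized Truncation for Expected Regret

For expected regret, payments need only be accurate on average over runs. Algorithm 2 stops the costly exploration at a random time and compensates by reweighting.

Let $M=\lfloor\log_4T\rfloor$. For Algorithm 1 with $\gamma=1/(4N)$ and $\beta=1/4$, let $\bar z^\ell$ be the average of the first $4^\ell$ vectors $z(t)$. Put
$$\varepsilon_\ell=C_0L^{7/2}\sqrt{N^2+K}\,2^{-\ell}.$$
Choose the absolute constant $C_0\ge1$ so that Theorem 4.1 gives $\|\bar z^\ell-y^*\|_\infty\le\varepsilon_\ell$ for all $\ell\le M$.

**Algorithm 2** (truncated leave-one-out UCB)

1. Draw $J\in\{0,\dots,M\}$ with $\mathbb P(J\ge\ell)=\pi_\ell:=\min\{1,4M\varepsilon_\ell\}$ for $1\le\ell\le M$. Run Algorithm 1 with the parameters above for $4^J$ rounds.
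2. Set $v^0=0$ and $v^\ell=\max\{v^{\ell-1},\bar z^\ell-\varepsilon_\ell\}$, coordinatewise. Set
$$Z=\sum_{\ell=1}^J\frac{v^\ell-v^{\ell-1}}{\pi_\ell}.$$
If an entry of $Z$ exceeds $2$, or more than $N$ arms have positive entries, reset $Z=0$.
3. In the remaining rounds, choose matchings by a fresh run of Algorithm 1 with $\gamma=\beta=0$. Pay each arm $j$ the wage $Z_j$, and charge each player $i$
$$U_{i,A_i(t)}(t)-Z_i+\frac1N\Big(\sum_kZ_k-W(U(t))\Big).$$
The first term is zero if $p_i$ is unmatched.

These charges lie in $[-3,5]$ and sum to $\sum_jZ_j$, as the model requires.

### 5.1 Theoretical Results

**Theorem 5.1.** *Algorithm 2, which pools payments, has expected regret $O(L^{9/2}\sqrt{(N^2+K)T})$.*

The proof is in Appendix C.

## 6 Lower Bounds

**Theorem 6.1.** *Let the rewards be Gaussian with variance one. For every policy of Section 3, bilateral or not, and every estimator, the worst case over $\mu$ has*

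*(a) estimation error $\Omega\big(L^{-3/2}\min\{1,\sqrt{(N^2+K)/T}\}\big)$;*

*(b) expected regret $\Omega\big(L^{-3/2}\min\{T,\sqrt{(N^2+K)T}\}\big)$;*

*(c) pathwise regret $\Omega\big(L^{-3/2}\min\{T,\Psi\}\big)$.*

The proof is in Appendix D.

**Key idea of the proof.** The term $N\sqrt T$ comes from a chain whose wages are sums of positive parts of unknown numbers. The term $N^{1/3}T^{2/3}$ arises when each wage is set by one of many losing bidders. For the last term of $\Psi$, take $N$ players and $N-1$ good arms. All wages then depend on the best of about $NK$ outside options, and only one option per round can be sampled without loss.

## 7 Conclusion

We determined, up to logarithmic factors, the minimax estimation error and two minimax regrets for the player-optimal stable outcome of a centralized market with wages. For estimation and expected regret, competition and search enter additively, as $N^2+K$. For pathwise regret, the rate is free of $K$ once $T\ge NK^3$.

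We do not know whether a bilateral policy attains the rate of Theorem 5.1. Decentralized play and strategic reporting of rewards also remain open.

## A Proof of Theorem 4.1

Put $\Lambda=200L^2$ and $c_e(t)=\min\{1,\sqrt{40L/T_e(t-1)}\}$, with $c_e(t)=1$ for an unobserved pair. Let $q_e(t)$ be the probability, given the past, that $e\in A(t)$. Then
$$q_e(t)\ge\tfrac12\mathbb 1\{e\in m^t\}+\gamma\sum_i\mathbb 1\{e\in m^{t,i}\}+\beta/K.\tag{1}$$
Let $\mathcal F$ be the event that one of the following fails.

- **(E1)** $|\hat\mu_e(t)-\mu_e|\le\sqrt{10L/T_e(t)}$ whenever $T_e(t)\ge1$.
- **(E2)** $\sum_{t\le T}q_e(t)c_e(t)^2\le\Lambda$ for every pair $e$.
- **(E3)** For each $i$, at most $2(\gamma+\beta)T+5L$ rounds use the option $m^{t,i}$ or the random option.

Under $\neg\mathcal F$ we have $\mu\le U(t)\le\mu+c(t)$ entrywise. On every run,
$$\sum_t\mathbb 1\{e\in A(t)\}c_e(t)^2\le1+40L(1+\log T)\le81L^2.\tag{2}$$
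By Cauchy–Schwarz, every player therefore satisfies
$$\sum_tc_{i,A_i(t)}(t)\le\sqrt{K\Lambda T},\tag{3}$$
where unmatched rounds contribute zero. Fix a maximum-weight matching $m^*$ for $\mu$ that covers all players.

We derive the theorem from the three lemmas below. By Lemma A.1 we may assume $\neg\mathcal F$. For players, the first bound follows from Lemma A.2 with $\nu=\mu$ and from summing Lemma A.3 over $t$.

Now consider an arm $j$. If $w_j^*>0$, its partner $i$ in $m^*$ satisfies $w_j^*-w_j(t)\le u_i(t)-u_i^*$. So Lemma A.2 bounds $\sum_{t\le\tau}(w_j^*-w_j(t))_+$. If $w_j(t)>0$, its partner $i$ in $m^t$ satisfies
$$w_j(t)-w_j^*\le c_{i,j}(t)+u_i^*-u_i(t).$$
By (1), (E2) and Cauchy–Schwarz, these terms $c_{i,j}(t)$ sum to at most $\sqrt{2N\Lambda\tau}$. Lemma A.3 bounds the rest. This proves the first bound.

For the second, use (S1) and (S3). Except in random rounds, arm $j$ receives exactly $w_j(t)$. Except in the rounds counted by (E3), player $i$ receives at least $u_i(t)-c_{i,A_i(t)}(t)$. In the excepted rounds their payoffs are nonnegative. Hence
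$$R_k\le\sum_{t\le T}(y_k^*-z_k(t))+\sqrt{K\Lambda T}+2(\gamma+\beta)T+5L.$$
Since $D\ge K$, the theorem follows. ∎

**Lemma A.1.** *For all admissible $\gamma,\beta\ge0$, $\mathbb P(\mathcal F)\le T^{-2}$.*

*Proof.* By the subgaussian tail bound, (E1) fails with probability at most $2NKTe^{-5L}$.

For $Y\in[0,1]$, convexity gives $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb Ee^Y\le e^{2\mathbb EY}$. So for adapted $Y_t\in[0,1]$ with conditional means $\bar Y_t$, Markov's inequality shows that each of
$$\sum\bar Y_t\le2\sum Y_t+10L,\qquad\sum Y_t\le2\sum\bar Y_t+5L$$
fails with probability at most $e^{-5L}$. The first inequality and (2) give (E2), and the second gives (E3). The total failure probability is at most $4T^3(2T)^{-5}$. ∎

In the next two proofs the run is fixed. Expectations refer only to the auxiliary random choices made in the proof.

**Lemma A.2.** *Assume $\neg\mathcal F$. Let $\mathcal T$ consist of $\tau$ consecutive rounds, and let $\mu\le\nu\le U(t)$ for all $t\in\mathcal T$. Every player $i_0$ satisfies*
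$$\frac1\tau\sum_{t\in\mathcal T}\big(u_{i_0}(t)-u^*_{i_0}(\nu)\big)_+\le O\Big(L^2\sqrt{(N^2+K_\beta)/\tau}\Big).$$

*Proof.* Draw $t$ uniformly from $\mathcal T$, and put $s_{i,j}=u_i(t)+w_j(t)-\nu_{i,j}\ge0$. For $e\in m^t$ we have $s_e=U_e(t)-\nu_e\le c_e(t)$. By (1) and (E2),
$$\mathbb E\big[\mathbb 1\{e\in m^t\}s_e^2\big]\le\eta^2:=2\Lambda/\tau.$$

Let $\xi=\max_{e\in m^t}s_e$, where an empty maximum is zero. Then $\mathbb E\xi\le\eta\sqrt{NK}$. If $\beta>0$, then (1), (E2) and the monotonicity of $c_e$ also give $c_e(t)^2\le K\Lambda/(\beta t)$. Together these show
$$\mathbb E\xi\le2\sqrt{K_\beta\Lambda/\tau}.$$

We apply Lemma B.1 with $Q$ the set of players. Let $P$ consist of the arms with $w_j^*(\nu)>0$ and one new element $I$. Define the costs
$$\kappa_{j,i}=u_i^*(\nu)+w_j^*(\nu)-\nu_{i,j},\qquad\kappa_{I,i_0}=0,\qquad\kappa_{I,i}=2\quad(i\ne i_0).$$
By (S3), a zero-cost matching covers the arms of $P$ and avoids $i_0$. Adding $(I,i_0)$ covers $P$, so in particular $|P|\le N$. Define
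$$g_i=u_i(t)-u_i^*(\nu)-\xi,\qquad g_j=w_j^*(\nu)-w_j(t)-\xi,\qquad g_I=g_{i_0}.$$
Then $\kappa_{j,i}+g_i-g_j=s_{i,j}\ge0$ and $\kappa_{I,i}+g_i-g_I\ge0$.

If $g_i>0$, then $u_i(t)>0$, so $m^t$ matches $i$ to some arm $j$. This arm lies in $P$, because
$$w_j^*(\nu)\ge\nu_{i,j}-u_i^*(\nu)=u_i(t)+w_j(t)-s_{i,j}-u_i^*(\nu)\ge g_i>0.$$
Thus the restriction of $m^t$ to the arms of $P$ meets the hypotheses of Lemma B.1. The required average is at most $\mathbb E\xi+\mathbb E(g_I)_+\le\mathbb E\xi+O(\eta NL)$. ∎

**Lemma A.3.** *Assume $\neg\mathcal F$ and $\gamma>0$. For every player $i$ and round $t_0\le T$,*
$$u_i^*-u_i(t_0)\le O\big(L^{7/2}\sqrt{D/t_0}\big).$$

*Proof.* Let $\bar r=\lfloor\log_2N\rfloor+1\le2L$. The claim is trivial if $t_0\le2\bar r$. Otherwise put
$$\tau=\lfloor(t_0-1)/\bar r\rfloor\ge t_0/(2\bar r),\qquad\varepsilon=C_1L^2\sqrt{D/\tau},$$
where $C_1$ is a large absolute constant. For $r=0,\dots,\bar r$ we construct a set $S_r$ of at most $N2^{-r}$ players such that
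$$u_i^*-u_i(t)\le3r\varepsilon\qquad\text{for all }i\notin S_r\text{ and }r\tau<t\le T.\tag{4}$$
This suffices, since $S_{\bar r}$ is empty and $t_0>\bar r\tau$.

Let $S_0$ contain all players. Suppose $S_r$ is given. If it is empty, take $S_{r+1}$ empty. Otherwise draw $t$ uniformly from $\mathcal T=\{r\tau+1,\dots,(r+1)\tau\}$ and, independently, $I$ uniformly from $S_r$. Put $s_{i,j}=u_i(t)+w_j(t)-\mu_{i,j}\ge0$. By (S3), (1) and (E2),
$$\mathbb E\big[\mathbb 1\{e\in m^{t,I}\}s_e^2\big]\le\eta^2:=\frac{\Lambda}{\gamma|S_r|\tau}.$$

Take $P=S_r$ and $Q=m^*(S_r)$. Let $\xi$ be the largest $s_e$ over pairs of $m^{t,I}$ whose arm lies in $Q$, or zero if there is none. Then $\mathbb E\xi\le\eta\sqrt{N|S_r|}$. For all players and arms define $\kappa_{i,j}=u_i^*+w_j^*-\mu_{i,j}\ge0$ and
$$g_i=u_i^*-u_i(t)-3r\varepsilon-\xi,\qquad g_j=w_j(t)-w_j^*-3r\varepsilon-\xi.$$
The costs vanish on $m^*$, and $\kappa_{i,j}+g_j-g_i=s_{i,j}$.

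Suppose $j\in Q$ and $g_j>0$. Then $w_j(t)>0$, so $m^{t,I}$ matches $j$ to some player $i$. We have $g_i\ge g_j-s_{i,j}>-\xi$, that is, $u_i^*-u_i(t)>3r\varepsilon$. By (4), $i\in S_r$. So Lemma B.1 applies to the restriction of $m^{t,I}$ to $P\times Q$, and gives
$$\mathbb E\big(u_I^*-u_I(t)-3r\varepsilon\big)_+\le\eta\sqrt{N|S_r|}+O(\eta|S_r|L)\le O\Big(L\sqrt{\tfrac{N\Lambda}{\gamma\tau}}\Big)\le\varepsilon.$$

Let $S_{r+1}$ contain those $i\in S_r$ for which the average of $u_i^*-u_i(t)$ over $\mathcal T$ exceeds $(3r+2)\varepsilon$. By Markov's inequality, $|S_{r+1}|\le|S_r|/2$.

Finally take $i\in S_r\setminus S_{r+1}$ and a round $t'>(r+1)\tau$. Since $U$ is nonincreasing, Lemma A.2 applies with $\nu=U(t')$, for which $u_i^*(\nu)=u_i(t')$. As $N^2\le N/\gamma$, it gives
$$u_i(t')\ge\frac1\tau\sum_{t\in\mathcal T}u_i(t)-\varepsilon\ge u_i^*-3(r+1)\varepsilon.$$
This proves (4) for $r+1$. ∎

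**Proof of Corollary 4.2.** Estimation errors are at most $1$ and $R_k\le2T$, so the contribution of $\mathcal F$ is negligible in each part.

In (a), $D\le4(N^2+K)$.

In (b), $\gamma T+\sqrt{NT/\gamma}=O(N^{1/3}T^{2/3}+N\sqrt T)$. Also $\beta T+\sqrt{K_\beta T}$ is at most a constant times the last term of $\Psi$, because $K^{1/3}T^{2/3}\le\sqrt{NKT}$ exactly when $T\le N^3K$.

In (c), $m^t$ has $U(t)$-weight at least $W(\mu)$, and $m^{t,i}$ has $U(t)$-weight at least $W(\mu)-1$. So (3) and (E3) give $NG\le\tilde O(N^2\gamma T+N^2\sqrt{KT})$. Arms with $w_j^*=0$ have $R_j\le0$, so the total regret of either side is at most
$$N\max_kR_k\le\tilde O\big(N\gamma T+N\sqrt{NT/\gamma}+N\sqrt{NKT}\big).$$
Substituting $\gamma$ proves the claim. ∎

## B Technical Lemmas

**Lemma B.1 (perturbation of assignment duals).** *Let $P,Q$ be disjoint sets of at most $n$ elements each, and let $\eta>0$. Let $\kappa\in[0,\infty)^{P\times Q}$ vanish on some matching that covers $P$. Consider a finitely supported random triple $(g,m,I)$, where $g\in\mathbb R^{P\cup Q}$, $m\subseteq P\times Q$ is a matching, and $I\in P$. Suppose that:*

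1. *always, $s_{i,j}:=\kappa_{i,j}+g_j-g_i\ge0$ for all $i\in P$ and $j\in Q$;*
2. *always, $m$ leaves $I$ uncovered and covers every $j\in Q$ with $g_j>0$;*
3. *$\mathbb E[\mathbb 1\{e\in m\}s_e^2]\le\eta^2$ for every pair $e$.*

*Then $\mathbb E(g_I)_+\le O(\eta n\log(2n))$.*

The proof uses two elementary lemmas.

**Lemma B.2.** *For a real vector $h$ with at most $2n$ coordinates, let*
$$f_h(\theta)=\sum_{(v,v'):\ h_v\le\theta<h_{v'}}\frac{\eta^2}{(h_{v'}-h_v)^2}.$$
*Then $\int\min\{1,f_h(\theta)\}\,d\theta\le\Gamma:=2n\eta\,(3+\log(2n))$.*

*Proof.* Sort the coordinates as $h_1\le h_2\le\cdots$. Call $a<b$ crowded if $h_b-h_a\le\eta(b-a)$. Among the crowded index intervals $[a,b)$, choose a minimal subfamily with the same union. Each index lies in at most two of its members, so their lengths sum to at most $4n$. Hence the union of all crowded intervals $[h_a,h_b)$ has measure at most $4n\eta$.

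Outside this union, only uncrowded pairs contribute to $f_h$. Each has integral $\eta^2/(h_b-h_a)\le\eta/(b-a)$. These integrals sum to at most $2n\eta(1+\log(2n))$. ∎

**Lemma B.3.** *Given a graph on at most $2n$ vertices and $d>0$, one can delete at most $4nd$ edges and partition the vertices so that:*

- *each kept edge lies within a part;*
- *each vertex has either no kept edges or at least $d$;*
- *each split of a part into two sets of at least $d$ vertices is crossed by more than $d^2$ kept edges.*

*At most $2n/d$ parts contain a kept edge.*

*Proof.* Start with one part, and apply the following operations while possible. If a vertex has degree in $(0,d)$, delete its edges. If a part has a split violating the third property, split it and delete the crossing edges.

The first operation occurs at most once per vertex. The second occurs at most $2n/d$ times, since it only creates parts of size at least $d$. Each type thus deletes at most $2nd$ edges in total. At the end, a part containing an edge has more than $d$ vertices. ∎

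**Proof of Lemma B.1.** Let $r_i=\mathbb P(I=i)$, and let $\sigma:P\to Q$ be the zero-cost matching.

*Step 1: a deterministic reference point.* For $\phi\in\mathbb R^{P\cup Q}$, write $s_{i,j}(\phi)=\kappa_{i,j}+\phi_j-\phi_i$. Minimize
$$\sum_{j\in Q}\phi_j-\sum_{i\in P}(1-r_i/2)\phi_i+\eta^2\sum_e\frac1{s_e(\phi)}$$
over the nonempty set where $\phi_j\ge0$ for all $j\in Q$ and all $s_e(\phi)>0$.

To see that a minimizer exists, write the linear part as
$$\sum_{j\notin\sigma(P)}\phi_j+\sum_i\frac{r_i}2\phi_{\sigma(i)}+\sum_i(1-r_i/2)\,s_{i,\sigma(i)}(\phi).$$
All terms are nonnegative, so each is bounded on a sublevel set. Choose $i_0$ with $r_{i_0}>0$. Then $\phi_{\sigma(i_0)}$ is bounded, and each $\phi_i<\kappa_{i,\sigma(i_0)}+\phi_{\sigma(i_0)}$ is bounded above. Since the $s_{i,\sigma(i)}(\phi)$ are bounded and $\phi_{\sigma(i)}\ge0$, all coordinates are bounded. The slacks are also bounded away from zero. So sublevel sets are compact.

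Let $g^\circ$ be a minimizer, and put $s_e^\circ=s_e(g^\circ)$ and $x_e=\eta^2/(s_e^\circ)^2$. The first-order conditions are
$$\sum_jx_{i,j}=1-r_i/2,\qquad\sum_ix_{i,j}\le1,\ \text{ with equality if }g_j^\circ>0.$$

For a vector $h$ and a level $\theta$, let $P_\theta$ and $Q_\theta$ be the elements of $P$ and $Q$ with $h_v>\theta$. Put $b(\theta)=|Q_\theta|-|P_\theta|$. Call $(i,j)$ a *down pair* at $\theta$ if $h_i\le\theta<h_j$, and an *up pair* if $h_j\le\theta<h_i$. Let $x^\downarrow(\theta)$ and $x^\uparrow(\theta)$ be their total $x$-weights. Summing the first-order conditions over $P_\theta$ and $Q_\theta$ gives
$$x^\downarrow(\theta)-x^\uparrow(\theta)\le b(\theta)+\tfrac12\sum_{i\in P_\theta}r_i,\tag{5}$$
with equality if $g^\circ$ is positive on $Q_\theta$.

*Step 2: the reference point is small.* Take $h=g^\circ$ and $\theta>0$. Equality holds in (5), and $b(\theta)\ge0$ because $g^\circ_{\sigma(i)}>g_i^\circ$. A down pair has $s^\circ_{i,j}\ge g_j^\circ-g_i^\circ$. Hence
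$$\tfrac12\mathbb P(g_I^\circ>\theta)\le x^\downarrow(\theta)\le f_{g^\circ}(\theta).$$
Integrating and using Lemma B.2 gives $\mathbb E(g_I^\circ)_+\le2\Gamma$.

*Step 3: grouping the levels.* From now on take $h=g-g^\circ$, so that
$$s_{i,j}=s^\circ_{i,j}+h_j-h_i\ge0.\tag{6}$$
An up pair has $s^\circ_{i,j}\ge h_i-h_j$, so $x^\uparrow(\theta)\le f_h(\theta)$. Let $\Theta=\{\theta\in[0,h_I):f_h(\theta)<1/2\}$, and write $|\cdot|$ for the measure of a set of levels. By Lemma B.2, $(h_I)_+\le|\Theta|+2\Gamma$. It remains to bound $\mathbb E|\Theta|$.

Fix $\theta\in\Theta$. By (5), $0\le x^\downarrow(\theta)<b(\theta)+1$, so $b(\theta)\ge0$. Every $j\in Q_\theta$ has $g_j>0$ and is covered by $m$, while $I\in P_\theta$ is not covered. So $m$ has at least $b(\theta)+1$ down pairs at $\theta$.

For $B\in\{1,2,4,\dots\}$, let $\Theta_B=\{\theta\in\Theta:B\le b(\theta)+1<2B\}$. These sets partition $\Theta$, and at each $\theta\in\Theta_B$,
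$$x^\downarrow(\theta)+x^\uparrow(\theta)\le2B,\qquad m\text{ has at least }B\text{ down pairs}.\tag{7}$$

Fix $B$. To a pair $e=(i,j)\in m$ with $h_i<h_j$, associate the interval $J_e=[h_i,h_j)$ of levels at which it is a down pair. By (6), $s_e=s_e^\circ+|J_e|$. We sort these pairs by their slack.

- Pairs with $s_e\le\eta$ have total interval length at most $n\eta$.
- Pairs with $s_e>n\eta$ have $|J_e|\le s_e^2/(n\eta)$. By hypothesis 3, their expected total length is at most $n\eta$.
- Every other pair has a *scale* $\ell\in\{2\eta,4\eta,\dots,2^{\lceil\log_2n\rceil}\eta\}$, defined by $\ell/2<s_e\le\ell$.

*Step 4: one scale.* Pairs of scale $\ell$ belong to the deterministic graph $H=\{e:s_e^\circ\le\ell\}$. Apply Lemma B.3 to $H$ with $d=\sqrt{2B}\,\ell/\eta$.

A pair of scale $\ell$ has $|J_e|\le2s_e^2/\ell$. So the deleted pairs of this scale have expected total length at most
$$4nd\cdot2\eta^2/\ell=8n\eta\sqrt{2B}.\tag{8}$$

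For kept pairs we bound the union of the intervals. Every edge of $H$ has $x_e\ge\eta^2/\ell^2$. By (7), at most $d^2$ edges of $H$ cross any level in $\Theta_B$. Fix a part $V$. By Lemma B.3, each level in $\Theta_B$ is *high*, with fewer than $d$ vertices of $V$ above it, or *low*, with fewer than $d$ at or below it.

Suppose $\theta\in\Theta_B\cap J_e$ for a kept pair $e=(i,j)$ of scale $\ell$ in $V$. The vertex $i$ has at least $d$ kept neighbors $j'$, and (6) gives
$$h_{j'}\ge h_i-\ell>\theta-2\ell.$$
Thus no high level is at most $\theta-2\ell$. Likewise $j$ has at least $d$ kept neighbors $i'$, and $h_{i'}\le h_j+\ell\le\theta+2\ell$. Thus no low level is at least $\theta+2\ell$.

It follows that the high levels covered by such pairs lie within $2\ell$ of one another, and so do the low ones. Summing over parts, the kept pairs of scale $\ell$ cover a subset of $\Theta_B$ of measure at most
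$$4\ell\cdot2n/d=8n\eta/\sqrt{2B}.\tag{9}$$

*Step 5: summation.* Remove from $\Theta_B$ the levels counted in (9), for all scales. By (7), each remaining level lies in at least $B$ intervals $J_e$. Each of these belongs to a deleted pair or to one of the first two classes in Step 3. Therefore
$$\mathbb E|\Theta_B|\le\lceil\log_2n\rceil\frac{8n\eta}{\sqrt{2B}}+\frac{2n\eta+\lceil\log_2n\rceil\,8n\eta\sqrt{2B}}B=O\Big(\frac{n\eta\log(2n)}{\sqrt B}\Big).$$
Summing over $B=1,2,4,\dots$ gives $\mathbb E(g_I)_+\le4\Gamma+\mathbb E|\Theta|=O(\eta n\log(2n))$. ∎

## C Proof of Theorem 5.1

Generate both runs of Algorithm 1 in advance for $T$ rounds, independently of $J$. Algorithm 2 uses a prefix of each. Their failure events have total probability at most $2T^{-2}$ and contribute $O(1)$ to the regret. Condition on two runs without failure, so that only $J$ is random.

We have $y^*-2\varepsilon_\ell\le v^\ell\le y^*$, and hence $0\le v^\ell-v^{\ell-1}\le4\varepsilon_\ell$. In each coordinate of $Z$, the terms with $\pi_\ell=1$ sum to at most $1$, and every other term is at most $1/M$. Also $Z_j=0$ whenever $w_j^*=0$. So the reset does not occur, and $\mathbb EZ=v^M$.

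Arm $j$ receives at least $(T-4^J)Z_j\ge TZ_j-2\cdot4^J$ in total.

In the first stage, a player's payoff is at least $-1$ per round. In the second, $W(U(t))\ge W(\mu)$, so its payoff is at least
$$Z_i+\frac1N\Big(W(\mu)-\sum_kZ_k\Big)-c_{i,A_i(t)}(t).$$
The first two terms add up to at most $3$. Their expected sum is at least $v_i^M$, because $\sum_kv_k^M\le\sum_ky_k^*=W(\mu)$. With (3), every participant therefore satisfies
$$\mathbb ER_k\le2T\varepsilon_M+4\,\mathbb E[4^J]+\sqrt{K\Lambda T}.$$
Finally, $\sqrt T/2<2^M\le\sqrt T$. So $T\varepsilon_M=O(L^{7/2}\sqrt{(N^2+K)T})$ and
$$\mathbb E[4^J]\le1+\sum_{\ell=1}^M4^\ell\cdot4M\varepsilon_\ell=O\big(L^{9/2}\sqrt{(N^2+K)T}\big).\qquad∎$$

## D Proof of Theorem 6.1

The theorem follows from the four lemmas below, in which all errors and regrets are worst-case over $\mu$. Pathwise regret is at least expected regret. If $K<2N$, then $\sqrt{KT}\le\sqrt{NKT}\le\sqrt2N\sqrt T$, so Lemma D.1 already covers the terms involving $K$.

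Write $T_{i,j}=T_{i,j}(T)$ and $K'=K-N+1$. Suppose $\mu$ and $\mu'$ differ only at $(i,j)$, by $\delta$. The Kullback–Leibler divergence between the laws of the two transcripts is $\delta^2\mathbb E_\mu T_{i,j}/2$ [14, Lemma 15.1]. By Pinsker's inequality,
$$\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\mu'})\le\frac\delta2\sqrt{\mathbb E_\mu T_{i,j}}.\tag{10}$$

**Lemma D.1.** *The estimation error is $\Omega(L^{-3/2}\min\{1,N/\sqrt T\})$, and the expected regret is $\Omega(L^{-3/2}\min\{T,N\sqrt T\})$.*

*Proof.* For $\theta_1,\dots,\theta_{N-1}$ with $|\theta_i|\le1/(2N)$, set $\mu_{i,i}=1/2$, set $\mu_{i,j}=1/2+\theta_i$ for $i<j\le N$, and set all other values to zero. We claim that
$$w_j^*=\sum_{i<j}(\theta_i)_+\quad(j\le N),\qquad w_j^*=0\quad(j>N).$$
Together with $u_i=1/2-w_i^*$, these wages are dual feasible with total $N/2$. So they are stable and the diagonal matching is optimal. By (S1), any stable wages satisfy $w_j\ge w_i+\theta_i$ for $i<j\le N$. Induction, using the last $i<j$ with $\theta_i>0$, shows that the displayed wages are minimal. Their sum is $F=\sum_i(N-i)(\theta_i)_+$.

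Let $\lambda=2\lceil10L\rceil$ and $h=\min\{(\lambda T)^{-1/2},(\lambda N)^{-1}\}$. Define two priors, each with independent coordinates $\theta_i=h(Y_i-\lambda/2)$. Here $Y_i$ is $\mathrm{Binomial}(\lambda,1/2)$, conditioned to be even under one prior and odd under the other. Both satisfy $|\theta_i|\le1/(2N)$.

The second forward difference of $b\mapsto(b-\lambda/2)_+$ is the indicator of $b=\lambda/2-1$. So the two prior means of $(\theta_i)_+$ differ by
$$\delta=h2^{1-\lambda}\Big|\sum_b(-1)^b\binom\lambda b(b-\lambda/2)_+\Big|=h2^{1-\lambda}\binom{\lambda-2}{\lambda/2-1}\ge\frac h{3\sqrt\lambda}.$$
The prior means of $F$ thus differ by at least $\delta N^2/4$.

The transcript can be simulated from $T$ samples of $\mathcal N(\theta_i,1)$ for each $i$. Their mean is sufficient and has density $\varphi(\cdot-\theta_i)$, where $\varphi$ is the density of $\mathcal N(0,1/T)$. The two mixtures of this density differ by $2^{1-\lambda}$ times a $\lambda$-th finite difference of $\varphi$ with step $h$. Their total variation distance is therefore at most
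$$2^{-\lambda}h^\lambda\|\varphi^{(\lambda)}\|_1\le2^{-\lambda}h^\lambda T^{\lambda/2}\sqrt{\lambda!}\le2^{-\lambda}.$$
The first inequality holds because the $\lambda$-th Hermite polynomial has Gaussian second moment $\lambda!$. The two mixed laws of the transcript are thus within $N2^{-\lambda}$ in total variation.

Since $\delta\ge1/(3\lambda^{3/2}T)$, our choice of $\lambda$ gives $2^{-\lambda}\le\delta/40$. So every statistic $\hat F\in[0,5N]$ satisfies
$$\sup_\theta|\mathbb E_\theta\hat F-F|\ge\tfrac12\big(\delta N^2/4-5N^22^{-\lambda}\big)\ge\delta N^2/16.\tag{11}$$

For estimation, let $\hat F$ be the sum of the first $N$ estimated wages, each clipped to $[0,1]$. Then (11) shows that the estimation error is at least $\delta N/16$.

For regret, let $\hat F$ be the average total wage per round, and suppose the expected regret is at most $\rho$. The guarantees for the first $N$ arms give $\mathbb E\hat F\ge F-N\rho/T$. Those for the players, together with $G\ge0$, give $\mathbb E\hat F\le F+N\rho/T$. So $\rho\ge T\delta N/16$.

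Finally, $\delta N\ge\min\{1,N/\sqrt T\}/(3\lambda^{3/2})$. ∎

**Lemma D.2.** *If $K\ge2N$, the estimation error is $\Omega(\sqrt{K/T})$ and the expected regret is $\Omega(\sqrt{KT})$.*

*Proof.* Under $\mu=0$, some arm $j$ has $\mathbb ET_{1,j}\le T/K$. Raising $\mu_{1,j}$ to $\sqrt{K/T}$ raises $u_1^*$ by the same amount, while (10) bounds the total variation distance by $1/2$. One of the two instances therefore has estimation error at least $\frac14\sqrt{K/T}$.

For regret, draw a uniform injection $\sigma$ from players to arms. Put $\mu_{i,\sigma(i)}=\delta=\frac12\sqrt{K'/T}$, and set all other values to zero. Then $w^*=0$, so
$$\sum_iR_i\ge G=\delta\sum_i(T-T_{i,\sigma(i)}).$$
Fix $i$ and the other values of $\sigma$, and compare with the instance whose $i$-th row is zero. Averaging (10) over the $K'$ choices of $\sigma(i)$ gives
$$\mathbb ET_{i,\sigma(i)}\le\frac T{K'}+\frac{T\delta}2\sqrt{T/K'}\le\frac{3T}4.$$
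Hence some player in some instance has $\mathbb ER_i\ge\delta T/4$. ∎

For the last two lemmas, let $\rho$ be the worst-case pathwise regret, which is positive by Lemma D.1. We assume $\rho\le T/192$, since otherwise part (c) holds. Put $\bar R=\max_kR_k\ge0$. At most $2N$ participants can have positive regret, so
$$\max\Big\{G,\ \sum_k(-R_k)_+\Big\}\le\sum_k(R_k)_+\le2N\bar R.\tag{12}$$

**Lemma D.3.** *$\rho=\Omega(N^{1/3}T^{2/3})$.*

*Proof.* Let $n=\lfloor N/2\rfloor\ge N/3$. For $j\le n$, set $\mu_{j,j}=1$ and $\mu_{i,j}=1/2$ for $n<i\le2n$. Set all other values to zero. By (S2), $w_j^*=1/2$ for $j\le n$.

Each use of a pair of value $1/2$ loses welfare $1/2$. So by (12) and averaging, some arm $j\le n$ satisfies
$$\mathbb E\Big[\tfrac12\sum_{n<i\le2n}T_{i,j}+(-R_j)_+\Big]\le\frac{4N\rho}n\le12\rho.$$
Choose $i\in(n,2n]$ with $\mathbb ET_{i,j}\le24\rho/n$. Form $\mu'$ by adding $\delta=96\rho/T\le1/2$ to $\mu_{i,j}$. Then $w_j^*(\mu')=1/2+\delta$.

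Consider the event that arm $j$ earns at least $T/2+48\rho$. By Markov's inequality, it has probability at most $1/4$ under $\mu$ and at least $3/4$ under $\mu'$. So (10) gives $1\le\delta^2\cdot24\rho/n$, that is, $\rho^3=\Omega(NT^2)$. ∎

**Lemma D.4.** *If $K\ge2N$, then $\rho=\Omega(\min\{\sqrt{NKT},K^{1/3}T^{2/3}\})$.*

*Proof.* Set $\mu_{i,j}=1$ for $j<N$ and $\mu_{i,j}=0$ otherwise. Then $u^*=0$, and the first $N-1$ arms have stable wage $1$.

In any round, the number of matched arms with $j\ge N$ is at most one plus that round's welfare loss. By (12), some pair $(i,j)$ with $j\ge N$ has
$$\mathbb ET_{i,j}\le\frac{T+2N\rho}{NK'}.$$
Form $\mu'$ by raising this value to $\delta=8\rho/T$. The optimal welfare becomes $N-1+\delta$, and it is still $N-1$ without any one player. By (S2), every player's benchmark becomes $\delta$.

Let $V$ be the average of the players' total payoffs. Under $\mu$, the inequality $G\ge0$ gives $NV\le\sum_{j<N}R_j$, so $V\le\bar R$. Under $\mu'$, we have $V\ge8\rho-\bar R$. The event $V\ge4\rho$ therefore has probability at most $1/4$ under $\mu$ and at least $3/4$ under $\mu'$. By (10),
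$$64\rho^2(T+2N\rho)\ge NK'T^2.$$
Since $K'\ge K/2$, either $\rho^2=\Omega(NKT)$ or $\rho^3=\Omega(KT^2)$. ∎
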